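# An elementary convergence proof for neural tree learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Martinez's neural tree, trained level by level, converges to a partition of maximum entropy. A short proof of this theorem is given from first principles. The region of each node is enclosed between two fixed sets, so that the motion of its weight is bounded by sums of independent variables. One variance computation then replaces the cost function, the equilibrium analysis and the theory of stochastic approximation. Convergence is almost sure, for every tree and every input density. The same proof covers the parallel learning scheme, whose convergence was originally supported by simulation.**

## I. Introduction

A partition of the input space into $N$ equiprobable cells gives a density estimate that requires only the cell volumes. Van Hulle and Martinez [1] proposed a rule for learning such partitions of the line. The neural tree of Martinez [2] learns them in any dimension, by moving the axis-parallel cuts of a binary tree. Its main theoretical result [2, Theorem 1] states that top-down learning reaches maximum entropy when the learning rate obeys the usual conditions of stochastic approximation.

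The argument in [2] has three parts. A decomposition into subtrees shows that equiprobability is equivalent to a balance equation at every node. Differentiation under the integral sign identifies the rule as a stochastic gradient descent on an absolute error cost. An induction on the levels then identifies the equilibria. Convergence to these equilibria is left to stochastic approximation theory [3, 4].

The cost function can be avoided by noting that a node with a fixed region is a recursive quantile estimator. One may then apply the Robbins–Siegmund theorem [5] to the squared error at each node. This is brief on the page, but the work is done by the supermartingale convergence theorem. Results specific to quantiles are also available. Those of Angelopoulos, Barber and Bates [6] allow the distribution to settle during learning, and assume bounded observations and a unique quantile. Both routes need a further argument when the upper levels have been trained for a finite time on the same data, because the region of a node is then inexact and depends on the samples that the node is about to receive.

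The proof below quotes no convergence theorem for stochastic processes and no lemma of [2]. Its main step is to bound the update by a function of the current sample alone, which removes all dependence on the learned weights. The devices it uses are classical. Grouping steps by their total learning rate and arguing on individual sample paths follow Kushner and Clark [7] and Kulkarni and Horn [8]. Recursions involving a maximum, such as Eq. (6), go back to Dvoretzky [9] and to Derman and Sacks [10]. Enclosing a variable set between two fixed ones is the bracketing idea behind the Glivenko–Cantelli theorem. The contribution here is to combine them in a single induction down the tree.

## II. Architecture and notation

We keep the notation of [2]. A binary tree, balanced or not, has $N$ leaves and $\mathcal L$ levels of internal nodes. Each internal node $i$ has an axis $j$ and a weight $w_{ij}$, which divide its region $C(i)$ into the regions of its two children,

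$$L(i)=C(i)\cap\{x_j<w_{ij}\},\qquad R(i)=C(i)\cap\{x_j\ge w_{ij}\}.$$

The region of the root is $\mathbb R^k$, and those of the leaves are the cells $S_1,\dots,S_N$. The two subtrees of $i$ have $n_l(i)$ and $n_r(i)$ leaves. The tree, the axes and the initial weights are arbitrary.

Let $p$ be the input density and write $P(A)=\int_A p(\mathbf x)\,d\mathbf x$. All sets and functions are Borel. Since hyperplanes have probability zero, the function $c\mapsto P(A\cap\{x_j\ge c\})$ is continuous and nonincreasing, with limits $P(A)$ and $0$. Nothing else about $p$ will be used. The entropy

$$H=-\sum_{l=1}^N P(S_l)\log_2P(S_l)$$

attains its maximum $\log_2N$ when every cell has probability $1/N$.

## III. Learning

Given independent samples $\mathbf x(1),\mathbf x(2),\dots$ of density $p$, the rule of [2] is

$$\Delta w_{ij}(n)=w_{ij}(n+1)-w_{ij}(n)=\eta(n)\left(\frac{\mathbb 1_{R(i)}(\mathbf x(n))}{n_r(i)}-\frac{\mathbb 1_{L(i)}(\mathbf x(n))}{n_l(i)}\right),\tag{1}$$

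where the regions are those of the current weights. The learning rate is nonrandom and satisfies the conditions of stochastic approximation,

$$\eta(n)\ge0,\qquad \sum_n\eta(n)=\infty,\qquad \sum_n\eta(n)^2<\infty.\tag{2}$$

In *top-down learning*, the levels are trained in turn, starting at the root. Level $K$ follows rule (1) from time $1$, and its weights are frozen at their values at time $T_K$. Different levels may use the same sample sequence or different ones. To include training each level to convergence, we allow $T_K=\infty$, in which case each weight is frozen at any limit point of its trajectory in $[-\infty,\infty]$. For given samples and initial weights, a *run* is a choice of the $T_K$ and of these limit points.

The following lemma says that a sequence which is pushed down whenever it exceeds $c$ ends up below any $c'>c$.

*Lemma 1:* Let $c<c'$, and let $G$ be a nonrandom function with $|G|\le1$ and $\mathbf E\,G(\mathbf x)<0$. Under (2), almost every sample sequence has the following property. For every $m\ge1$ and $w_1\in\mathbb R$ there is a finite $T$ such that all real sequences $w$ satisfying

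(a) $w(1)=w_1$ and $\Delta w(n)\le\eta(n)$ for all $n$,

(b) $\Delta w(n)\le\eta(n)\,G(\mathbf x(n))$ whenever $n\ge m$ and $w(n)>c$,

have $w(n)\le c'$ for all $n\ge T$.

*Proof:* See Appendix A.

*Theorem 1:* For any input density and any learning rate satisfying (2), top-down learning converges to maximum entropy. That is, with probability one,

$$P(S_l)\to\frac1N\ \text{ for all } l\quad\text{and}\quad H\to\log_2N\qquad\text{as }\min_KT_K\to\infty,$$

with equality when every $T_K$ is infinite.

*Proof:* Say that a property holds *eventually* if, almost surely, there is a finite $T$ such that it holds in every run with $\min_KT_K\ge T$. Consider a node with region $C$ whose subtree contains a fraction $q$ of the leaves. Call it *$\varepsilon$-bracketed* if there are nonrandom sets $A\subset B$ with

$$P(A)\ge q-\varepsilon,\qquad P(B)\le q+\varepsilon,\qquad A\subset C\subset B\ \text{ eventually}.\tag{3}$$

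The root is $\varepsilon$-bracketed for every $\varepsilon>0$, with $A=B=\mathbb R^k$. We show that *if an internal node $i$ is $\varepsilon$-bracketed and $0<3\varepsilon<1/N$, then its children are $4\varepsilon$-bracketed.*

Drop the index $i$, and put $q_l=n_l/N$ and $q_r=n_r/N$, so that $q=q_l+q_r$. By continuity, there are $c<c'$ with

$$P(A\cap\{x_j\ge c\})=q_r-2\varepsilon,\qquad P(A\cap\{x_j\ge c'\})=q_r-3\varepsilon.$$

Define

$$G=\frac{\mathbb 1_{B\cap\{x_j\ge c\}}}{n_r}-\frac{\mathbb 1_{A\cap\{x_j<c\}}}{n_l}.\tag{4}$$

Since $P(B\setminus A)\le2\varepsilon$ and $P(A)\ge q_l+q_r-\varepsilon$,

$$\mathbf E\,G\le\frac{q_r}{n_r}-\frac{q_l+\varepsilon}{n_l}=-\frac{\varepsilon}{n_l}<0.$$

If $A\subset C\subset B$ and the weight exceeds $c$, then $R\subset B\cap\{x_j\ge c\}$ and $L\supset A\cap\{x_j<c\}$, so the update (1) is at most $\eta(n)G(\mathbf x(n))$. No update exceeds $\eta(n)$. Lemma 1, with $m=1$, therefore shows that the frozen weight is eventually at most $c'$. Hence $R$ eventually contains the set $A_r=A\cap\{x_j\ge c'\}$, of probability $q_r-3\varepsilon$.

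Exchanging left and right, and applying Lemma 1 to $-w_{ij}$, we find that $L$ eventually contains a nonrandom set $A_l\subset A$ of probability $q_l-3\varepsilon$. As $L$ and $R$ are disjoint, eventually

$$A_l\subset L\subset B\setminus A_r,\qquad A_r\subset R\subset B\setminus A_l.$$

The two outer sets have probabilities at most $q_l+4\varepsilon$ and $q_r+4\varepsilon$, which proves the claim.

Descending from the root, we conclude that eventually $|P(S_l)-1/N|\le4^{\mathcal L}\varepsilon$ for all $l$, provided $0<4^{\mathcal L}\varepsilon<1/N$. Let $\varepsilon\to0$ along a sequence. The statement about $H$ follows by continuity. □

In *parallel learning*, every node applies rule (1) to each incoming sample, and no level is ever frozen. This is the scheme used in the experiments of [2]. The proof above needs the region of a node only to stay between $A$ and $B$, so it covers this scheme too (Appendix B).

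## IV. Discussion

### A. Scope of the result

The density need not be continuous, positive or of bounded support. No moment is assumed, whereas the cost function of [2] is infinite for Cauchy inputs. The tree and the initial weights may be chosen from the data, provided they are held fixed as the $T_K$ grow. Indeed, the exceptional event in Lemma 1 does not depend on $w_1$, and there are finitely many choices of tree and axes for given $N$ and $k$.

### B. The weights

Theorem 1, like the original statement, concerns the partition. Its proof never locates an optimal weight, so gaps in the support of $p$, where the optimal weight may not be unique, need no special treatment. It is also remarked in [2] that the weights of a balanced tree converge to conditional medians. Appendix C derives the corresponding statement for every tree. That supplement is not used in proving the theorems.

## V. Conclusion

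Convergence of the neural tree to maximum entropy follows from two facts. A weight cannot stay appreciably beyond a point from which it is pushed back on average, and brackets for a region give brackets for its two parts. The resulting proof covers training to convergence, finite training with reused data, and parallel learning. Constant learning rates, which are used for tracking and are the subject of a separate bound in [2], are not treated here.

## Appendix

### A. Proof of Lemma 1

Put $\delta=(c'-c)/4$ and $\gamma=-\delta\,\mathbf E\,G/2>0$. Cut time into consecutive finite blocks $I_1,I_2,\dots$, closing each block as soon as its learning rates sum to at least $\delta$. The variables

$$Z_s=\sum_{n\in I_s}\eta(n)\,G(\mathbf x(n))$$

satisfy $\mathbf E Z_s\le-2\gamma$. Since variances of independent variables add,

$$\mathbf E\sum_s(Z_s-\mathbf EZ_s)^2\le\sum_n\eta(n)^2<\infty.\tag{5}$$

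The sum over $s$ is thus almost surely finite, and its terms tend to zero. Fix a sample sequence for which this holds. Since also $\eta(n)\to0$, there is an $s_0$ such that every block with $s\ge s_0$ starts after time $m$, has total learning rate at most $2\delta$, and has $Z_s\le-\gamma$.

Let $w$ satisfy (a) and (b), let $v_s$ be its value at the start of $I_s$, and take $s\ge s_0$. If $w(n)>c$ throughout $I_s$, then (b) gives $v_{s+1}\le v_s-\gamma$. Otherwise $w(n)\le c$ at some time in $I_s$, and (a) gives $v_{s+1}\le c+2\delta$. In both cases,

$$v_{s+1}\le\max\{v_s-\gamma,\ c+2\delta\}.\tag{6}$$

By (a), $v_{s_0}\le w_1+\sum_{n<\min I_{s_0}}\eta(n)$. Hence $v_s\le c+2\delta$ from some block on, and this block can be chosen the same for all $w$. From then on, (a) gives $w(n)\le c+4\delta=c'$. □

### B. Convergence of parallel learning

*Theorem 2:* For any input density and any learning rate satisfying (2), parallel learning gives $P(S_l)\to1/N$ for all $l$, and $H\to\log_2N$, almost surely as $n\to\infty$.

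*Proof:* In the proof of Theorem 1, let "eventually" mean "almost surely, at all sufficiently large times $n$", and read "current weight" for "frozen weight". Apply Lemma 1 with $m$ equal to a time from which $A\subset C\subset B$ holds. This time depends on the samples, which is permitted because the lemma holds for all $m$ simultaneously. The rest is unchanged. □

### C. Convergence of the weights

This supplement uses the Khinchin–Kolmogorov theorem [11, Section 2.5]: a series of independent, zero-mean random variables with summable variances converges almost surely.

*Corollary 1:* In top-down learning with every $T_K=\infty$, each weight $w_{ij}(n)$ converges almost surely to a quantile of order $n_l(i)/(n_l(i)+n_r(i))$ of $x_j$ given $\mathbf x\in C(i)$. For a balanced tree this is a conditional median.

*Proof:* Choosing cuts from the root down, fix nonrandom weights that give equiprobable cells, and mark their regions with a star. Let $Q_i$ be the compact interval of all $c$ with $P(C^\star(i)\cap\{x_j<c\})=n_l(i)/N$. The set

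$$D=\bigcup_i\big(C^\star(i)\cap\{x_j\in Q_i\}\big)$$

has probability zero, so almost surely it contains no sample.

Suppose that $C(i)$ and $C^\star(i)$ agree outside $D$, as they do at the root. Every limit point of $w_{ij}(n)$ is an admissible frozen value, so it lies in $Q_i$ by Theorem 1. For any weight in $Q_i$, the regions $L(i)$ and $R(i)$ agree with $L^\star(i)$ and $R^\star(i)$ outside $D$. The supposition therefore passes to the children. Moreover, whenever $w_{ij}(n)\in Q_i$, the update equals

$$\xi(n)=\eta(n)\left(\frac{\mathbb 1_{R^\star(i)}(\mathbf x(n))}{n_r(i)}-\frac{\mathbb 1_{L^\star(i)}(\mathbf x(n))}{n_l(i)}\right).$$

These variables are independent, with mean zero and variance at most $\eta(n)^2$, so $\sum_n\xi(n)$ converges almost surely.

Suppose the weight had two limit points $a<b$. Since its steps tend to zero, it would cross the middle third of $[a,b]$ infinitely often, staying in $[a,b]\subset Q_i$ during each crossing. This contradicts the Cauchy criterion for $\sum_n\xi(n)$. The weight thus converges to a point of $Q_i$. □
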